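\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\x}{\mathbf x}
\newcommand{\T}{\mathbb T}
\newcommand{\gopt}{\gamma_{\rm opt}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A finiteness theorem for single-loop digital $H_\infty$-control of infinite-dimensional systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Clarke critical points of fixed-order $H_\infty$-synthesis for all controller orders at once. The plant is an infinite-dimensional discrete-time or sampled-data system with one control and one measurement, which is exponentially stabilizable, detectable and regular. We prove that the critical points with value in a compact interval above the infinite-dimensional optimum have bounded McMillan degree and take only finitely many values. Below any given cost level, every critical point of sufficiently high degree is therefore nearly globally optimal. Nothing is assumed about the location of the controller or closed-loop poles beyond closed-loop stability, and the plant need not be generic. The statement fails for analog controllers and for controllers with two inputs and two outputs.

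\vspace{.2cm}
\noindent{\bf Keywords:} $H_\infty$-control $\cdot$ non-smooth optimization $\cdot$ critical point $\cdot$ global optimality $\cdot$ infinite-dimensional system $\cdot$ sampled-data control
\end{abstract}

\section{Introduction}
Controllers of prescribed order are commonly tuned by non-smooth minimization of a closed-loop $H_\infty$-norm \cite{AN,hifoo}. Apkarian, Noll and Ravanbod \cite{ANR} apply this approach to partial differential equations and delay systems without reducing the model. Methods of this kind certify only a Clarke critical point. It is reported in \cite{ANR} that the result is usually a global minimum, but theory does not exclude a poor one. The obvious remedy is to raise the order. However, each order brings its own critical points, and for an infinite-dimensional plant no order is full.

We show that the remedy works for digital control of a single loop. Let the plant be exponentially stabilizable, detectable and regular, and let $\gopt$ be the optimal cost over controllers of unrestricted order. For $\gopt<\gamma_0<\gamma_1$ there exists $k_0$ such that no critical point of McMillan degree above $k_0$ has its value in $[\gamma_0,\gamma_1]$. All orders together produce only finitely many critical values in this interval (Theorem \ref{main}). We also obtain the degree bound for one sensor and several actuators, or the reverse, provided no finite-order controller gives a closed-loop gain which is constant in frequency and lies in $[\gamma_0,\gamma_1]$ (Theorem \ref{onesided}). The proofs use compactness and do not give a numerical value for $k_0$.

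The problem is convex in the Youla parameter, so one might hope that the variations available at order $k$ become dense as $k$ grows. They need not. Any number of poles may gather so close to the stability boundary that their joint effect on most frequencies is negligible. The whole difficulty lies in this case, which we do not remove by a hypothesis. We show that criticality then forces the closed-loop gain to be almost constant, next that it is exactly constant, and finally that this is incompatible with high degree.

Critical points are known to be globally optimal for state feedback \cite{GH} and for non-degenerate full-order output feedback \cite{TZ,ZPT}, see \cite{SJ} for algorithmic consequences. These results use matrix inequalities and need a finite-dimensional plant. At reduced order even scalar $H_\infty$-approximation is NP-hard \cite{NP}. The closest precedent we know is in rational $H_2$-approximation, where critical points generically converge to the target as the degree grows \cite{BOW}, and are eventually unique for certain Cauchy transforms \cite{BY}. That problem is smooth and has no feedback loop. The almost constant gain is related to the near-circular error curves of \cite{Tr}.

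Section \ref{setting} formulates the problem. Section \ref{critical} attaches to each critical point two matrix functions which are holomorphic across the unit circle. Section \ref{convergence} studies their limits and proves the two theorems. Section \ref{applications} treats local minima and sampled-data control, and gives the counterexamples.

\section{Problem setting}\label{setting}
We consider a discrete-time plant
\begin{equation}\label{plant}
P:\quad\left\{
\begin{array}{rl}
x_{t+1}&=Ax_t+B_1w_t+B_2u_t\\
z_t&=C_1x_t+D_{11}w_t+D_{12}u_t\\
y_t&=C_2x_t+D_{21}w_t
\end{array}\right.
\end{equation}
with bounded operators. The signals $x_t,w_t,z_t$ lie in real Hilbert spaces, while $u_t\in\mathbb R^m$ and $y_t\in\mathbb R$. We speak of a \emph{single loop} if $m=1$. One control and several measurements are covered by transposition. Sampled-data systems are brought to this form in section \ref{sampled}.

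Transfer functions are written in the delay variable $\lambda$. A function is \emph{stable} if it is holomorphic near the closed unit disc and has real Taylor coefficients. We write $\T$ for the unit circle, $\mathbb A_R=\{1/R\le|\lambda|\le R\}$, and $\mathcal P_k$ for the complex polynomials of degree at most $k$. The reflection of $H$ is $H^\sharp(\lambda)=H(1/\bar\lambda)^*$, so that $H^\sharp=H^*$ on $\T$.

A controller of order $k$ is given by real matrices $\x=(A_K,B_K,C_K,D_K)$, where $A_K$ is $k\times k$ and all entries are tunable. We put
\[
K=D_K+\lambda C_K(I-\lambda A_K)^{-1}B_K,\quad d=\det(I-\lambda A_K),\quad n=dK,\quad v=\binom nd .
\]
The \emph{degree} of $\x$ is the McMillan degree of $K$. If $\x$ is minimal, the polynomial vector $v$ has degree $k$ and vanishes nowhere. Our first hypothesis is
\begin{itemize}
\item[$(H_1)$] $A+B_2F_0$ and $A+L_0C_2$ have spectral radius below 1 for some bounded $F_0,L_0$.
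\end{itemize}
We use it only through the Youla parametrization, see \cite{ZDG} for the formulas and \cite{Lo} for stability in Hilbert space. It provides stable functions $T_1,T_2,T_3$ and a stable square matrix $U$ with stable inverse, with the following property. Write $Uv=\binom q\chi$ with scalar $\chi$. Then $\x$ stabilizes the loop exponentially if and only if $\chi$ has no zero in the closed disc, and in that case
\begin{equation}\label{youla}
T_{wz}(K)=T_1+T_2QT_3,\qquad Q=q/\chi .
\end{equation}
Since $u_t$ does not enter $y_t$, the number $\chi(0)$ is a fixed multiple of $d(0)$. Every real polynomial vector $v$ whose $\chi$ has no zero in the closed disc therefore defines a causal stabilizing controller. Our second hypothesis is the usual regularity condition
\begin{itemize}
\item[$(H_2)$] $T_2(\zeta)$ is injective and $T_3(\zeta)\neq0$ for every $\zeta\in\T$.
\end{itemize}

The synthesis program of order $k$ is
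\begin{equation}\label{program}
\begin{array}{ll}
\mbox{minimize}&f(\x)=\displaystyle\max_{\zeta\in\T}\|T_{wz}(K(\x),\zeta)\|\\
\mbox{subject to}&\x\mbox{ is stabilizing and has order }k.
\end{array}
\end{equation}
We compare it with $\gopt=\inf\{\|T_1+T_2QT_3\|_\infty: Q\mbox{ stable}\}$. The feasible set of (\ref{program}) is open. As a continuous convex function of a $C^1$-mapping, $f$ is locally Lipschitz and Clarke regular \cite[Theorem 2.3.10]{Cl}. Hence $\x$ is \emph{critical}, that is $0\in\partial f(\x)$, if and only if all directional derivatives of $f$ at $\x$ are non-negative.

\begin{definition}
A number $\gamma$ is a \emph{flat value} if some stabilizing controller of finite order satisfies $\|T_{wz}(K,\zeta)\|=\gamma$ for all $\zeta\in\T$.
\end{definition}

\begin{remark}\label{kalman}
Bring a critical point to Kalman form and vary only its minimal block. This shows that the minimal block is a critical point of its own order, with the same value. For statements about degrees and values we may therefore assume minimality.
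\end{remark}

\begin{remark}
Unless a finite-order controller attains $\gopt$, there are critical points of arbitrarily high degree. Indeed, along a minimizing sequence of (\ref{program}), $Q$ is bounded by $(H_2)$, so $|v|\le C|\chi|$ on the closed disc. This inequality survives when we normalize $v$, pass to a limit and cancel common factors. The limit is thus stabilizing, and it is optimal among controllers of degree at most $k$, because the closed loops converge at all but finitely many points of $\T$. These optimal values tend to $\gopt$, as one sees by truncating the Taylor series of $U^{-1}\binom Q1$.
\end{remark}

\section{Critical points}\label{critical}
From now on we assume $(H_1)$, $(H_2)$ and fix $\mathcal I=[\gamma_0,\gamma_1]$ with $\gamma_0>\gopt$. Choose a stable $Q_0$ with cost below $\gamma_0$. Replacing $T_1$ by $T_1+T_2Q_0T_3$ and $q$ by $q-Q_0\chi$, we may assume
\[
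\|T_1\|_\infty<\gamma_0 .
\]

\subsection{The performance constraint}
We first express the constraint at level $\gamma$ by a Hermitian form in $v$.

\begin{lemma}\label{form}
There exist $R_0>1$ and a matrix function $\Pi_\gamma(\lambda)$, holomorphic and invertible near $\mathcal I\times\mathbb A_{R_0}$, such that for $\gamma\in\mathcal I$ the function $\Pi_\gamma=\Pi_\gamma^\sharp$ has real Laurent coefficients and the following properties.
\begin{itemize}
\item[\rm(a)] For $\zeta\in\T$, $Q\in\mathbb C^m$ and $p=U(\zeta)^{-1}\binom Q1$, the number $p^*\Pi_\gamma(\zeta)p$ has the same sign as $\gamma-\|T_1(\zeta)+T_2(\zeta)QT_3(\zeta)\|$.
\item[\rm(b)] On $\T$ we have $\Pi_\gamma=L^*JL$, where $J=\diag(-I_m,1)$ and $L,L^{-1}$ are bounded on $\mathcal I\times\T$.
\item[\rm(c)] $\Pi_\gamma=\Theta^\sharp J_0\Theta$, where $J_0$ is a constant invertible matrix and $\Theta$ is holomorphic and invertible for $|\lambda|<R_0$. Both may depend on $\gamma$.
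\end{itemize}
\end{lemma}

\begin{proof}
On $\T$ put
\[
\mathcal H=\begin{pmatrix}\gamma I&-T_1\\-T_1^*&\gamma I\end{pmatrix},\quad
E=\begin{pmatrix}T_2&0\\0&T_3^*\end{pmatrix},\quad
\mathcal Q=\begin{pmatrix}0&Q\\Q^*&0\end{pmatrix}.
\]
The operator $\mathcal H$ is uniformly positive and $E$ is injective, so the matrix $\Gamma=E^*\mathcal H^{-1}E$ is positive definite. The inequality $\|T_1+T_2QT_3\|\le\gamma$ means $\mathcal H-E\mathcal QE^*\succeq0$. Since $\mathcal H^{-1/2}E\Gamma^{-1/2}$ is an isometry, this is equivalent to $\Gamma^{-1}-\mathcal Q\succeq0$. The same holds for the strict inequalities. Write $\Gamma^{-1}=\left(\begin{smallmatrix}a&c\\c^*&b\end{smallmatrix}\right)$ with scalar $b$. By a Schur complement, $\gamma-\|T_1+T_2QT_3\|$ has the sign of
\begin{equation}\label{slack}
b-(Q-c)^*a^{-1}(Q-c).
\end{equation}
This proves (a) and (b) for
\[
\Pi_\gamma=U^*\widetilde\Pi U,\qquad
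\widetilde\Pi=\begin{pmatrix}-a^{-1}&a^{-1}c\\c^*a^{-1}&b-c^*a^{-1}c\end{pmatrix}.
\]
Replacing adjoints by reflections extends $\Pi_\gamma$ holomorphically to a neighborhood of $\mathcal I\times\T$.

The Hermitian part of $J\widetilde\Pi$ is $\diag(a^{-1},b-c^*a^{-1}c)\succ0$. By a theorem of Gohberg and Krein \cite{GK}, a matrix function on $\T$ with absolutely convergent Fourier series and positive definite Hermitian part factors as $W_-W_+$. Here $W_+^{\pm1}$ are holomorphic inside $\T$, $W_-^{\pm1}$ are holomorphic outside including $\infty$, and all are continuous up to $\T$. We obtain a factorization $\Pi_\gamma=\Theta_-\Theta$ of the same kind, with $\Theta=W_+U$. Hermitian symmetry gives $(\Theta^\sharp)^{-1}\Theta_-=\Theta_-^\sharp\Theta^{-1}$ on $\T$, and by Liouville's theorem this is a constant $J_0$. The formula $\Theta=J_0^{-1}(\Theta^\sharp)^{-1}\Pi_\gamma$ continues $\Theta$ to $|\lambda|<R_0$.
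\end{proof}

For vectors of bounded degree we need a uniform growth estimate. It is an elementary case of the Bernstein inequalities for analytic families, compare \cite{FY}.

\begin{lemma}\label{doubling}
Let $N\in\mathbb N$ and $1\le R<R'<R_0$. There exists $C$ such that every function $g=p^\sharp\Pi_\gamma p$ with $\gamma\in\mathcal I$ and $p\in\mathcal P_N^{m+1}$ satisfies
\[
\max_{\mathbb A_{R'}}|g|\le C\max_{|\lambda|=R}|g| .
\]
\end{lemma}

\begin{proof}
Each such $g$ lies in the span of finitely many functions $g_i(\gamma,\cdot)$, namely the entries of $\lambda^l\Pi_\gamma$ with $|l|\le N$. We prove the estimate on this span. For a single $\gamma$ it follows from the identity theorem and equivalence of norms. By compactness it suffices to find a uniform constant on a punctured neighborhood of a given $\gamma^*\in\mathcal I$.

Among the minors $\det(g_i(\gamma,\lambda_l))$ which do not vanish identically in $\gamma$, choose one of maximal size. For $\gamma\ne\gamma^*$ near $\gamma^*$, the functions $g_i$ occurring in it form a basis of the span. Suppose they satisfy a non-trivial relation $\sum\alpha_ig_i(\gamma^*,\cdot)=0$. Then we replace one $g_i$ with $\alpha_i\ne0$ by $\sum\alpha_ig_i/(\gamma-\gamma^*)$. This preserves holomorphy and the span for $\gamma\ne\gamma^*$, and lowers the vanishing order of the minor at $\gamma^*$ by one. After finitely many steps the basis is independent at $\gamma^*$ as well. Its restrictions to $|\lambda|=R$ are then independent, and the uniform estimate follows by continuity.
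\end{proof}

\subsection{Multipliers}
Let $\x$ be a minimal critical point of order $k$ with value $\gamma\in\mathcal I$, and write $\Pi=\Pi_\gamma$. By Lemma \ref{form}(a) we have $v^*\Pi v\ge0$ on $\T$, with equality exactly at the active frequencies.

\begin{lemma}\label{multiplier}
There exists a positive measure $\mu$, carried by finitely many active frequencies, such that $\int|v|^2d\mu=1$ and
\begin{equation}\label{moments}
\int p\,v^*\Pi\,d\mu=0\qquad\mbox{for all }p\in\mathcal P_k .
\end{equation}
\end{lemma}

\begin{proof}
We begin with a criterion for descent, which does not need minimality. Suppose a direction $\dot\x$ induces a variation $\dot Q$ along which (\ref{slack}) has positive derivative at every active frequency. By compactness, (\ref{slack}) evaluated at $Q+t\dot Q$ is positive on all of $\T$ for small $t>0$. The convex function $t\mapsto\|T_1+T_2(Q+t\dot Q)T_3\|_\infty$ therefore has negative right derivative at 0. This derivative is $f'(\x;\dot\x)$, so $\x$ is not critical.

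By the controller canonical form, every real $\dot v\in\mathcal P_k^{m+1}$ is induced by some $\dot\x$, up to a multiple of $v$, which does not affect $Q$. Expression (\ref{slack}) equals $v^*\Pi v/|\chi|^2$, and its derivative at an active frequency is $2\,{\rm Re}(v^*\Pi\dot v)/|\chi|^2$. Hence no real $\dot v$ makes ${\rm Re}(v^*\Pi\dot v)$ positive at all active frequencies. These linear functionals of $\dot v$ form a compact set, so by separation a finite convex combination of them vanishes. Let $\mu$ be the corresponding measure, symmetrized under complex conjugation. Then $\int v^*\Pi\dot v\,d\mu$ is real, and hence zero, for every real $\dot v$. This gives (\ref{moments}), and it remains to rescale $\mu$.
\end{proof}

We now form the Cauchy transform of the multiplier, the rational row vector
\[
\ell(\lambda)=\int\frac{\zeta}{\zeta-\lambda}\,(v^*\Pi)(\zeta)\,d\mu(\zeta).
\]
For $p\in\mathcal P_k$ the function $\zeta(p(\zeta)-p(\lambda))/(\zeta-\lambda)$ is a polynomial in $\zeta$ of degree at most $k$. Therefore (\ref{moments}) yields
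\begin{equation}\label{pull}
p(\lambda)\ell(\lambda)=\int\frac{\zeta}{\zeta-\lambda}\,(p\,v^*\Pi)(\zeta)\,d\mu(\zeta),\qquad p\in\mathcal P_k .
\end{equation}
In particular $\ell=O(\lambda^{-k-1})$ at infinity. With the positive semi-definite matrix measure $d\Sigma=vv^*d\mu$, whose trace has mass 1, we get
\begin{equation}\label{Phi}
\Phi(\lambda):=v(\lambda)\ell(\lambda)=\int\frac{\zeta}{\zeta-\lambda}\,d\Sigma(\zeta)\,\Pi(\zeta).
\end{equation}
We have $\Phi(0)=0$ by (\ref{moments}). Also $\ell v=\tr\Phi=0$, because $v^*\Pi v$ vanishes on the support of $\mu$. The point of (\ref{Phi}) is that it bounds $\Phi$ away from $\T$ independently of $k$. Define
\begin{equation}\label{LP}
\Lambda=\Phi+\Pi^{-1}\Phi^\sharp\Pi,\qquad
\tau=\ell\,\Pi^{-1}\ell^\sharp,\qquad
\Psi=\Phi\,\Pi^{-1}\Phi^\sharp=\tau\,vv^\sharp .
\end{equation}

\begin{lemma}\label{across}
The functions $\Lambda$, $\tau$ and $\Psi$ are holomorphic on $\mathbb A_{R_0}$. Every column $\mathbf c$ of $\Lambda$ satisfies
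\begin{equation}\label{wedge}
|v\wedge\mathbf c|\le C\,|v|\,|\Psi|^{1/2}\quad\mbox{on }\T,
\end{equation}
where $C$ depends only on the plant and on $\mathcal I$.
\end{lemma}

\begin{proof}
Poles can only occur at the atoms $\zeta$ of $\mu$. There the two terms of $\Lambda$ have the polar parts $\pm\frac{\zeta}{\zeta-\lambda}\Sigma(\{\zeta\})\Pi(\zeta)$, which cancel.

Let $v'=\Pi^{-1}\ell^\sharp$. At the other points of $\T$ we have $v^*\Pi v'=0$ and $\tau=v'^*\Pi v'$. By Lemma \ref{form}(b), $Lv$ is a non-zero multiple of a vector $\binom\alpha1$ with $|\alpha|\le1$. Orthogonality gives $Lv'=\binom{\beta}{\alpha^*\beta}$ for some $\beta\in\mathbb C^m$. Consequently
\begin{equation}\label{cone}
-\tau=|\beta|^2-|\alpha^*\beta|^2\ \ge\ |\beta-\alpha\alpha^*\beta|^2\ \ge\ {\rm dist}(Lv',\mathbb CLv)^2 .
\end{equation}
At an atom $\tau$ has at most a double pole, whose leading coefficient is a multiple of $v^*\Pi v=0$. A simple pole would make $\tau$ change sign on $\T$, contrary to (\ref{cone}). So $\tau$ and $\Psi$ are holomorphic.

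Finally $\Lambda=v\ell+v'v^*\Pi$ on $\T$, and (\ref{cone}) gives $|v\wedge\mathbf c|\le C|v|^2|\tau|^{1/2}$. This is (\ref{wedge}), which extends to the atoms by continuity.
\end{proof}

\section{Convergence}\label{convergence}
Suppose there is a sequence of minimal critical points $\x^j$ with orders $k_j\to\infty$ and values $f(\x^j)\in\mathcal I$. We keep this assumption for all lemmas of this section. The index $j$ is mostly omitted, and limits carry the subscript $\infty$. All constants are independent of $j$, and $a\asymp b$ means that $a=O(b)$ and $b=O(a)$.

\subsection{Passing to the limit}
We normalize $v$ inside and outside the circle by
\[
v_+=\frac v\chi=U^{-1}\binom Q1,\qquad v_-=\frac{v}{\lambda^k\chi^\sharp}.
\]
These functions are holomorphic on the closed disc and on the closed exterior including $\infty$, respectively. By $(H_2)$ the parameters $Q$ are uniformly bounded. Since $|v_-|=|v_+|$ on $\T$, both $v_\pm$ are uniformly bounded.

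Pass to a subsequence along which $f(\x^j)\to\gamma_\infty$, $\Sigma\to\Sigma_\infty$ weak$^*$, and $v_\pm\to v_{\pm,\infty}$ locally uniformly. By (\ref{Phi}), $\Phi\to\Phi_\infty$ locally uniformly on the Riemann sphere without $\T$. By Lemma \ref{across} and the maximum principle, $\Lambda\to\Lambda_\infty$ uniformly on $\mathbb A_{R_0}$, and $\Psi$ is uniformly bounded there. The next lemma is where $\gamma_\infty>\gopt$ is decisive.

\begin{lemma}\label{nonzero}
None of $\Lambda_\infty$, $v_{+,\infty}$, $v_{-,\infty}$ vanishes identically, and $\Phi_\infty$ does not vanish identically outside $\T$.
\end{lemma}

\begin{proof}
Factor $\Pi_\infty=\Pi_{\gamma_\infty}=\Theta^\sharp J_0\Theta$ and fix $R\in(1,R_0)$. If $g$ is holomorphic for $|\lambda|\le R$ and $\zeta\in\T$, the mean of $\frac\zeta{\zeta-\lambda}g(\lambda)$ over $|\lambda|=R$ is $g(0)-g(\zeta)$. Since $\Phi_\infty(0)=0$, the mean of $\Theta\Phi_\infty\Theta^{-1}$ over this circle is
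\[
-\int\Theta\,d\Sigma_\infty\,\Pi_\infty\Theta^{-1}=-\Big(\int\Theta\,d\Sigma_\infty\,\Theta^*\Big)J_0 .
\]
It is non-zero, because $\Sigma_\infty$ is positive semi-definite and its trace has mass 1. On the other hand,
\[
\Theta\,\Pi_\infty^{-1}\Phi_\infty^\sharp\Pi_\infty\Theta^{-1}=J_0^{-1}(\Theta^\sharp)^{-1}\Phi_\infty^\sharp\Theta^\sharp J_0
\]
is holomorphic outside $\T$ and vanishes at infinity, so it has mean zero. Hence $\Theta\Lambda_\infty\Theta^{-1}$ also has non-zero mean. This settles $\Phi_\infty$ and $\Lambda_\infty$.

The last component of $Uv_{+,\infty}$ is 1. For $v_-$ we write $\Phi=v_-\cdot\lambda^k\chi^\sharp\ell$ and
\[
\lambda^k\chi^\sharp=\sum_iU_{m+1,i}^\sharp\,p_i,\qquad p_i=\lambda^kv_i^\sharp\in\mathcal P_k .
\]
As $|p_i|\le|v|$ on $\T$, formula (\ref{pull}) shows that $\lambda^k\chi^\sharp\ell$ is locally uniformly bounded outside $\T$. So $v_{-,\infty}\equiv0$ would force $\Phi_\infty\equiv0$ there.
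\end{proof}

The real row vectors which annihilate $\Phi_\infty$ outside $\T$ form a proper subspace, and so do those which annihilate $v_{+,\infty}$. Choose a real orthogonal matrix $O$ whose rows avoid both subspaces. We replace $v,U,\Pi,\ell$ by $Ov$, $UO^\top$, $O\Pi O^\top$, $\ell O^\top$, which preserves all the identities and estimates above. From now on no row of $\Phi_\infty$ vanishes identically outside $\T$, and no component of $v_{+,\infty}$ vanishes identically.

\begin{lemma}\label{cluster}
Let $1<R<R_0$. Regard each component $v_i$ as having $k$ zeros, of which $k-\deg v_i$ lie at infinity. For large $j$ the number of these zeros outside $\mathbb A_R$ is bounded. Moreover, there exist $\epsilon_j\to0$ with
\begin{equation}\label{small}
\max_\T|\Psi|\le\epsilon_j\max_{\partial\mathbb A_R}|\Psi| .
\end{equation}
\end{lemma}

\begin{proof}
Some entry $v_i\ell_l$ of $\Phi$ has a non-zero limit outside $\T$. It vanishes at each zero of $v_i$ in $|\lambda|>R$, with at least the same multiplicity. This includes infinity, because $\ell=O(\lambda^{-k-1})$. Hurwitz's theorem bounds the number of these zeros. For $|\lambda|<1/R$ we apply the same argument to $v_i/\chi$.

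Using this with $\sqrt R$ in place of $R$, we see that each entry $\tau v_iv_l^\sharp$ of $\Psi$ has at least $k-O(1)$ zeros in $\mathbb A_{\sqrt R}$. Divide $\Psi$ by its maximum on $\mathbb A_R$, unless it is identically zero. By the theorems of Montel and Hurwitz the quotients tend to zero locally uniformly in the interior of $\mathbb A_R$. This gives (\ref{small}).
\end{proof}

\subsection{One sensor or one actuator}
These lemmas already show that $\gamma_\infty$ has to be a flat value.

\begin{theorem}\label{onesided}
Let the plant {\rm(\ref{plant})} satisfy $(H_1)$ and $(H_2)$, with one measurement and any number $m$ of controls. Let $\mathcal I\subset(\gopt,\infty)$ be a compact interval containing no flat value. Then the critical points of the programs {\rm(\ref{program})}, $k=0,1,2,\dots$, with value in $\mathcal I$ have bounded degree.
\end{theorem}

\begin{proof}
Otherwise Remark \ref{kalman} provides a sequence as above. By (\ref{small}), $\Psi\to0$ uniformly on $\T$. Let $\mathbf c$ be a column of $\Lambda$ with $\mathbf c_\infty\not\equiv0$. By (\ref{wedge}), $v_\pm\wedge\mathbf c\to0$ uniformly on $\T$. These functions are uniformly bounded on the inner and outer half of $\mathbb A_{R_0}$, respectively. The three circles theorem shows that $v_{\pm,\infty}\wedge\mathbf c_\infty=0$ in the interior of these halves.

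Thus $v_{+,\infty}$, $\mathbf c_\infty$ and $v_{-,\infty}$ together define a holomorphic map from the Riemann sphere to projective space. Such a map is represented by a polynomial vector $v_0$ without zeros, which we may take real because $v_{+,\infty}$ has real coefficients. If $\chi_0$ is the last component of $Uv_0$, then $v_0/\chi_0=v_{+,\infty}$ is bounded in the disc. So $\chi_0$ has no zero in the closed disc, and $v_0$ represents a stabilizing controller of finite order.

On $\T$ the matrix $\Lambda_\infty\Pi_\infty^{-1}$ is Hermitian by (\ref{LP}). Its range lies in $\mathbb Cv_0$, since the above applies to every non-zero column. Hence $\Lambda_\infty=\kappa\,v_0v_0^*\Pi_\infty$ on $\T$, where the scalar $\kappa$ has only finitely many zeros. From $\tr\Lambda_\infty=0$ we get $v_0^*\Pi_\infty v_0=0$ on $\T$. By Lemma \ref{form}(a), $\gamma_\infty\in\mathcal I$ is a flat value, a contradiction.
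\end{proof}

\subsection{The single loop}
For $m=1$ we now remove the hypothesis on flat values. The limit alone no longer gives a contradiction, so we have to compare small quantities along the sequence. We still call the rotated components $n,d$, and put
\[
r=\frac nd,\qquad e=\binom r1,\qquad\sigma=e^\sharp\Pi e,\qquad F=\Phi_{21}.
\]
Since $\ell v=0$ we have $\Phi=Fe\,(1,-r)$. For $2\times2$ matrices, $(1,-r)\Pi^{-1}(1,-r)^\sharp=\sigma/\det\Pi$. Hence (\ref{LP}) gives
\begin{equation}\label{scalar}
\Psi=\frac{FF^\sharp\sigma}{\det\Pi}\,ee^\sharp,\qquad
\Lambda e=F^\sharp\sigma\,\Pi^{-1}(1,-r)^\sharp .
\end{equation}

Fix radii $1<R_1<R_2<R_3<R_0$ such that, for $i=1,2,3$,
\begin{itemize}
\item $F_\infty$ has no zero on $|\lambda|=R_i$;
\item the limit of $d/\chi$ has no zero on $|\lambda|=1/R_i$;
\item each entry of $\Lambda_\infty$ is identically zero or has no zero on $\partial\mathbb A_{R_i}$.
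\end{itemize}
This excludes only countably many radii. We have $r=\Phi_{11}/F$ outside $\T$ and $r=(n/\chi)/(d/\chi)$ inside. So $r$ converges uniformly on all six circles, and for large $j$ the zeros of $d$ stay at a fixed distance from them. Put
\[
t_j=\max_{|\lambda|=R_3}|\sigma|,\qquad\delta_j=\max_{|\lambda|\in\{R_1,R_2\}}|\sigma| .
\]
Both sequences are bounded. As $\sigma^\sharp=\sigma$, the maxima on the reflected circles are the same.

\begin{lemma}\label{upper}
There exist $\epsilon_j'\to0$ with $\delta_j\le\epsilon_j't_j$ for large $j$.
\end{lemma}

\begin{proof}
By (\ref{scalar}), $\Psi=O(t_j)$ on $\partial\mathbb A_{R_3}$, so (\ref{small}) gives $\Psi=O(\epsilon_jt_j)$ on $\T$. At all but finitely many points of $\T$ we have
\[
|\Lambda|\le C|F||e|^2,\qquad|\Lambda e|\le C|F||\sigma||e|,\qquad|\Psi|\asymp|F|^2|\sigma||e|^2 .
\]
Hence $|\Lambda||\Lambda e|\le C|\Psi||e|$. This inequality is homogeneous in $e$, so it holds with $v_+$ in place of $e$, and then on all of $\T$.

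Let $\xi$ be an entry of $\Lambda$ with non-zero limit. The function $H=\xi\Lambda v_+$ is holomorphic on $1/R_3\le|\lambda|\le1$, and we have just shown that $H=O(\epsilon_jt_j)$ on $\T$. By (\ref{scalar}),
\[
H=\xi\,\frac d\chi\,F^\sharp\sigma\,\Pi^{-1}(1,-r)^\sharp .
\]
The choice of the radii therefore gives $|H|\asymp|\sigma|$ on each circle $|\lambda|=1/R_i$. In particular $H=O(t_j)$ on $|\lambda|=1/R_3$. The three circles theorem now yields $\delta_j\le C\epsilon_j^\theta t_j$ for a fixed $\theta>0$.
\end{proof}

It follows that $\delta_j\to0$, so $\Lambda_\infty e_\infty=0$ on $|\lambda|=R_1$. If the first column of $\Lambda_\infty$ were zero, the second would be zero too, contrary to Lemma \ref{nonzero}. We may thus fix a row $(\xi,\xi')$ of $\Lambda$ with $\xi_\infty\not\equiv0$. For large $j$, the function $\xi$ has a bounded number of zeros in $\mathbb A_{R_1}$, and they stay away from $\partial\mathbb A_{R_1}$.

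\begin{lemma}\label{lower}
We have $t_j\le C\delta_j$ for large $j$.
\end{lemma}

\begin{proof}
We show that away from $\T$ the controller is $O(\delta_j)$-close to one of bounded degree. Let
\[
\widehat d(\lambda)=\prod_a\frac{\lambda-a}{1+|a|},
\]
where $a$ runs, with multiplicity, through the zeros of $\xi$ in $\mathbb A_{R_1}$ and the finite zeros of $d$ outside $\mathbb A_{R_1}$. By Lemma \ref{cluster} the degree of $\widehat d$ is bounded. Its zeros stay away from the six circles, so $|\widehat d|\asymp1$ on them.

The finite poles of $\widehat dr$ lie in the interior of $\mathbb A_{R_1}$. Write $\widehat dr=\widehat n+h$, where $h$ is the sum of the principal parts at these poles and $\widehat n$ is a polynomial. The degree of $\widehat n$ is at most $\deg\widehat d+k-\deg d$, which is bounded by Lemma \ref{cluster}. The function $\widehat d\xi'/\xi$ is holomorphic on $\mathbb A_{R_1}$. For $\lambda\notin\mathbb A_{R_1}$, Cauchy's formula therefore gives
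\[
h(\lambda)=\frac1{2\pi{\rm i}}\oint_{\partial\mathbb A_{R_1}}\Big(\frac{\widehat d}{\xi}\,(\xi r+\xi')\Big)(\zeta)\,\frac{d\zeta}{\lambda-\zeta}.
\]
Now $\xi r+\xi'$ is a component of $\Lambda e$, so it is $O(\delta_j)$ on the contour by (\ref{scalar}). Hence $h=O(\delta_j)$ on $\partial\mathbb A_{R_2}$ and on $\partial\mathbb A_{R_3}$.

The polynomial vector $\widehat v=\binom{\widehat n}{\widehat d}$ thus equals $\widehat de+O(\delta_j)$ on these four circles, and
\[
\widehat v^\sharp\Pi\widehat v=\widehat d^\sharp\widehat d\,\sigma+O(\delta_j)\qquad\mbox{for }|\lambda|\in\{R_2,R_3\}.
\]
On $|\lambda|=R_2$ the right-hand side is $O(\delta_j)$. Since $\widehat v$ has bounded degree, Lemma \ref{doubling} shows that $\widehat v^\sharp\Pi\widehat v=O(\delta_j)$ on $|\lambda|=R_3$ as well. Hence $\sigma=O(\delta_j)$ there.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
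Let the plant {\rm(\ref{plant})} satisfy $(H_1)$ and $(H_2)$, with one control and one measurement, and let $\gopt<\gamma_0<\gamma_1$. There exists $k_0$ such that every critical point of {\rm(\ref{program})}, of any order, with value in $[\gamma_0,\gamma_1]$ has degree at most $k_0$. These critical points take only finitely many values.
\end{theorem}

\begin{proof}
If the degrees are unbounded, we obtain a sequence as above. Lemmas \ref{upper} and \ref{lower} give $t_j\le C\epsilon_j't_j$. For large $j$ this forces $t_j=0$, hence $\sigma\equiv0$. By (\ref{scalar}) we then have $\xi n+\xi'd=0$ on $\mathbb A_{R_1}$. Since $n$ and $d$ are coprime, every zero of $d$ in $\mathbb A_{R_1}$ is a zero of $\xi$ with at least the same multiplicity. But $d$ has $k_j-O(1)$ zeros there by Lemma \ref{cluster}, while $\xi$ has a bounded number. This contradiction proves the first statement.

By Remark \ref{kalman} it remains to show that each single order has finitely many critical values in $[\gamma_0,\gamma_1]$. We use the standard argument in the o-minimal structure $\mathbb R_{\rm an}$ of restricted analytic functions \cite{DM}. Take $\mathcal I$ with $[\gamma_0,\gamma_1]$ in its interior. The coefficients of $v$ are polynomials in $\x$. Stability means that $\chi\neq0$ on the closed disc, and for $\gamma\in\mathcal I$ the inequality $f(\x)\le\gamma$ means that $v^*\Pi_\gamma v\ge0$ on $\T$. So $f$ is definable on the open set where its value is interior to $\mathcal I$, and so is its set of critical points there. This set is a finite union of connected $C^1$-cells on each of which $f$ is $C^1$. Along a cell the derivative of $f$ is non-negative in all tangent directions, hence zero. Thus $f$ is constant on each cell.
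\end{proof}

\begin{remark}
Fix a tolerance $\vartheta>0$ and a bound $\gamma_1$ on the cost of the initial controller. Theorem \ref{main} gives a $k_0$, depending only on the plant, $\vartheta$ and $\gamma_1$, with the following property. Whenever a descent method for (\ref{program}) ends at a critical point $\x^*$ of degree above $k_0$, then $f(\x^*)\le\gopt+\vartheta$. The performance channel is arbitrary, so it may contain the sensitivity barrier as an additional output, as in the case studies of \cite{ANR}. The statement concerns the exact norm, not its restriction to a frequency grid.
\end{remark}

\section{Applications}\label{applications}

\subsection{Local minima}
A designer chooses the order, not the degree. Critical points of low degree reappear at higher orders when decoupled states are appended \cite{ZPT}. We show that at high order they are no longer local minima, except possibly at flat values.

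\begin{corollary}\label{localmin}
Under the hypotheses of Theorem {\rm\ref{main}} there exists $k_1$ such that every local minimum of {\rm(\ref{program})} of order $k\ge k_1$ with value in $[\gamma_0,\gamma_1]$ has degree at most $k_0$ and constant closed-loop gain on $\T$. If $[\gamma_0,\gamma_1]$ contains no flat value, there is no such local minimum.
\end{corollary}

\begin{proof}
Let $\x$ be a local minimum of order $k$ with value $\gamma\in[\gamma_0,\gamma_1]$. By Theorem \ref{main} it has degree $k'\le k_0$. Let $v=\binom nd$ and $\chi$ refer to its minimal block. Similarity transformations and small perturbations which preserve $K$ lead again to local minima.

In Kalman form we perturb the diagonal blocks of the hidden modes, so that their eigenvalues $a_1,\dots,a_{k-k'}$ become non-zero simple eigenvalues of $A_K$. They lie in the open unit disc by stability. A similarity then separates each real hidden mode, or conjugate pair, from the rest. Its input vector or its output vector is zero. If both are zero, we perturb one of them. Varying the vector which is still zero produces an arbitrary residue at that mode.

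Together with the variations of the minimal block, $d^2\dot K$ therefore ranges over the real elements of
\[
\mathcal P_{2k'}+{\rm span}\Big\{\frac{\lambda d^2}{1-a_i\lambda}\Big\}
=\frac{\mathcal P_{k+k'}}{\prod_i(1-a_i\lambda)} .
\]
The equality follows by counting dimensions. Moreover $\dot Q=(\det U)\,d^2\dot K/\chi^2$.

If there were at most $k+1$ active frequencies, Lagrange interpolation would give a real direction with $\dot Q=c-Q$ at all of them. The derivative of (\ref{slack}) would there be $2b>0$, which is excluded by the descent criterion in the proof of Lemma \ref{multiplier}. So $g=v^\sharp\Pi_\gamma v$ has more than $k+1$ zeros on $\T$.

By Lemma \ref{doubling} with $N=k_0$ and $R=1$, the non-zero functions $g$ of this form, scaled to $\max_\T|g|=1$, are uniformly bounded on an annulus around $\T$. By Montel and Hurwitz their number of zeros on $\T$ is bounded. For large $k$ we must therefore have $g\equiv0$.
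\end{proof}

\begin{remark}
Flat values are often easy to exclude. Let $G=(G_1,\dots,G_m)$ be the transfer function $u\to y$, and consider the mixed sensitivity channel $\binom{W_1}{W_2K}(1-GK)^{-1}$ with rational weights and $|W_1|$ non-constant. Suppose that $1,G_1,\dots,G_m$ are linearly independent over the rational functions. For $m=1$ this just says that $G$ is irrational. Constant gain $\gamma>0$ means
\[
\gamma^2|d-Gn|^2=|W_1d|^2+|W_2n|^2\quad\mbox{on }\T .
\]
By reflection $d-Gn$ then extends meromorphically to the sphere, so it is rational. This forces $n=0$ and $|W_1|\equiv\gamma$. Hence there is no positive flat value.
\end{remark}

\subsection{Sampled-data control}\label{sampled}
Consider a continuous-time plant
\[
\dot x=\mathcal Ax+\mathcal B_1w+\mathcal B_2u,\qquad z=\mathcal C_1x+\mathcal D_{11}w+\mathcal D_{12}u,
\]
where $\mathcal A$ generates a strongly continuous semi-group on a Hilbert space $X$. To allow boundary control, $\mathcal B_2$ may take values in the extrapolation space $X_{-1}$. The other operators are bounded. A digital controller receives the scalar samples $y_t=\mathcal C_2x(th)+\eta_t$, with bounded $\mathcal C_2$ and noise $\eta$, and acts on the scalar input $u$ through a zero-order hold of period $h$.

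We use the lifting of \cite{BP}, in which the restrictions of $w$ and $z$ to $[th,(t+1)h]$ are regarded as elements of $L^2(0,h)$. The operator $\int_0^se^{\theta\mathcal A}\mathcal B_2\,d\theta$ maps into $X$ and is continuous in $s$. The variation of constants formula therefore gives a plant (\ref{plant}) with bounded operators and $A=e^{h\mathcal A}$. Its closed-loop $H_\infty$-norm is the gain from $(w,\eta)\in L^2\times\ell^2$ to $z\in L^2$, including the behavior between samples.

\begin{corollary}
If the lifted plant satisfies $(H_1)$ and $(H_2)$, then Theorem {\rm\ref{main}} and Corollary {\rm\ref{localmin}} hold for this gain. This is the case for every $h>0$ if the semi-group is exponentially stable and $z$ contains a non-zero multiple of $u$ as a component.
\end{corollary}

\begin{proof}
Only the last sentence needs an argument. In that case $A$ has spectral radius below 1, and we may take for $T_2$ and $T_3$ the open-loop transfer functions $u\to z$ and $(w,\eta)\to y$. Each of them has a non-zero constant component.
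\end{proof}

\subsection{Counterexamples}
Our proof uses holomorphy across the whole stability boundary. In continuous time this typically fails at $s=\infty$, and that single point is enough to destroy the result.

\begin{proposition}\label{analog}
There is an exponentially stable, regular continuous-time plant with scalar signals and $\gopt=0$ which has, for every $k\ge1$, a minimal local minimum of order $k$ with value in $[\frac12,\frac32]$.
\end{proposition}

\begin{proof}
Let $g(s)=\big(\frac{s+1}{s+16}\big)^2$, $a_i=25i^2$ and $K_k(s)=\sum_{i\le k}\rho_i/(s+a_i)$, with summable $\rho_i>0$ to be chosen. The full sum $K_\infty$ is the transfer function of a heat equation on an interval with bounded input and output operators. We take the plant $y=w$, $z=(1-gK_\infty)w+gu$. A controller is stabilizing if and only if it is stable, its cost is $f(K)=\|1+g(K-K_\infty)\|_\infty$, and $K_\infty-1/g$ has cost zero.

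Put $f_k(K)=\|1+g(K-K_k)\|_\infty$. The first-order variations of $K_k$ at order $k$ are $\dot K=p/\prod_{i\le k}(s+a_i)^2$ with $p$ real of degree at most $2k$. The directional derivative of $f_k$ is $\sup_\omega{\rm Re}(g\dot K)({\rm i}\omega)$. Suppose it is non-positive for some $p\ne0$. Then $-g\dot K$ has positive real part in the open right half-plane, so $p$ has no zero there. In the first quadrant, each real zero or conjugate pair of zeros of $p$ then contributes a non-negative argument, measured continuously from the positive real axis. As $s\to4{\rm i}$, the argument of $-g\dot K$ thus has lower limit at least
\[
2\arctan4-2\arctan\tfrac14-2\sum_{i\ge1}\frac4{25i^2}>2.16-0.53>\frac\pi2,
\]
a contradiction. So $K_k$ is a strict local minimum of $f_k$ with respect to the $2k+1$ coefficients of the transfer function.

There exist $\epsilon_k\in(0,\frac12]$ and a closed ball around $K_k$, consisting of stable controllers of degree $k$, such that $f_k\ge1$ on the ball and $f_k\ge1+3\epsilon_k$ on its boundary. Both depend only on $\rho_1,\dots,\rho_k$. Choose $\rho_1=1$ and recursively $0<\rho_i\le2^{-i}\min_{k<i}\epsilon_k$. Then $|f-f_k|\le\epsilon_k$. Hence $f$ attains its minimum over the ball at an interior point, with value within $\epsilon_k$ of 1.
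\end{proof}

\begin{remark}
For degree bounds at critical points, at least one of $u,y$ has to be scalar. Take the $2\times2$ problem $T_{wz}=\diag(\lambda,0)-K$, where $\gopt=0$, and a minimal realization of $K=\diag(0,\frac12\lambda^k)$. The first column of $B_K$ and the first row of $C_K$ vanish, so $K_{11}$ varies to first order only by a constant $\alpha$. Since $\|\lambda-\alpha\|_\infty\ge1$, this is a critical point of degree $k$ with value 1. The same argument applies if the entry $\lambda$ of $T_{wz}$ is replaced by any non-zero stable odd function, the value being its norm.
\end{remark}

\section{Conclusion}
For exponentially stabilizable, detectable and regular plants under single-loop digital control, we have shown that the critical points of $H_\infty$-synthesis in a compact range of suboptimal costs have bounded degree and finitely many values. Below a given cost level, first-order optimality at high degree therefore implies near-optimality among all controllers, although the plant is infinite-dimensional and no model reduction is made. We have not obtained an effective bound for $k_0$. We also do not know whether the hypothesis on flat values can be removed from Theorem \ref{onesided}, or under which hypotheses second-order conditions give a similar result for general multivariable controllers.

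\end{document}
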